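# Dimension-Free Linear Convergence of the Primal and Dual Proximal Point Algorithms for Random Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Sun and Toh proved that their proximal point algorithms for nuclear norm minimization are eventually linearly convergent if an inverse subdifferential is Lipschitz continuous at the origin. For noiseless random matrix completion, we remove this hypothesis and obtain a global linear rate that is independent of the dimension and includes the inner iterations. We assume that a $\mu$-incoherent $n_1\times n_2$ matrix of rank $r$ is sampled with probability $p\ge C\mu^3r^3K^{32}(\log n)^{14}/n$. Here $n=n_1+n_2$, and $K$ bounds the ratios among the singular values $\sigma_1,\dots,\sigma_r$ and the shrinkage threshold $\tau$. The primal and dual algorithms start at zero, with a constant parameter $\lambda$ and inner steplength $1/(\lambda p)$. The inner loops may be stopped by any rule, after at least $5(1+\tau/\sigma_r)$ steps in the primal form and one step in the dual form. With high probability, all iterates have rank at most $r$, and the shortest admissible inner loops give relative error $\varepsilon$ after $O((1+\tau/\sigma_r)\log(2/\varepsilon))$ singular value decompositions in total. Under the same assumptions, the singular value thresholding algorithm converges linearly with the heuristic steplength $1/p$.

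**Key words.** Nuclear norm minimization, proximal point method, matrix completion, singular value thresholding, leave-one-out analysis.

**AMS subject classification.** 15A83, 60B20, 65K05, 90C25.

## 1 Introduction

For a real matrix $X$, we write $\|X\|$, $\|X\|_2$ and $\|X\|_*$ for its Frobenius, operator and nuclear norms, and $\|X\|_{2,\infty}$ for the largest Euclidean norm of a row. The proximal mapping of $\tau\|\cdot\|_*$ is denoted by $\mathcal P_\tau$. It replaces each singular value $\sigma$ by $(\sigma-\tau)_+$.

We study the matrix completion problem [6]
$$\min\{\|X\|_*:\ \mathcal A(X)=b\},\qquad \mathcal A(X)=X_\Omega,\quad b=\mathcal A(M),\tag{1}$$
whose dual is $\max\{\langle b,y\rangle:\|\mathcal A^*(y)\|_2\le1\}$. The matrix $M\in\Re^{n_1\times n_2}$ is fixed, with singular value decomposition (SVD) $U\,\mathrm{diag}(\sigma_1,\dots,\sigma_r)V^T$, where $\sigma_1\ge\dots\ge\sigma_r>0$. We put $n=n_1+n_2$ and assume that $\|U\|_{2,\infty},\|V\|_{2,\infty}\le\sqrt{\mu r/n}$. Each entry belongs to $\Omega$ independently with probability $p$.

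Liu, Sun and Toh [16] developed proximal point algorithms (PPAs) for a conic generalization of (1). Their rate theorems for the primal and dual forms [16, Theorems 3.2 and 3.4] assume that the inverse subdifferential of the corresponding objective is Lipschitz continuous at the origin with some modulus $a$. For a constant parameter $\lambda$ and summable errors, the outer iterates then eventually contract by a factor tending to $a/\sqrt{a^2+\lambda^2}$. These theorems do not estimate $a$, the onset of contraction, or the cost of the sub-problems. In the dual form, the hypothesis also requires a unique multiplier, which typically fails for (1) (see Remark 4.2). Yet the iteration counts in [16, Tables 2 and 4] stay below 100 as the dimension grows from $10^3$ to $10^5$.

Much of the later work has weakened the Lipschitz hypothesis. Luque [17] allowed multiple solutions. Cui, Ding and Zhao [7], Cui, Sun and Toh [8], and Liao, Ding and Zheng [15] obtained quadratic growth and asymptotic rates under strict complementarity. Recent results for splitting methods are in [10, 13], and Garber [12] showed that projected gradient iterates have low rank near a suitable solution. These results are local or asymptotic, with instance-dependent constants. Ding and Wang [11] obtained nearly dimension-free global rates for restarted mirror descent under restricted isometry. Kümmerle, Masak and Stöger [14] obtained global rates for reweighted least squares under a null space property. Both properties fail for (1) as soon as one entry is unobserved. The rates of [2] apply to matrix completion with an entrywise constraint, but only up to a statistical tolerance. For exact completion, dimension-free rates are known for nonconvex methods that are given the rank [9, 18].

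We consider the primal and dual PPAs with the inner solvers of [16, Section 4.1]. Both start from $X^0=0$ and $y^0=0$, and $\lambda>0$ is fixed independently of $\Omega$. The $k$-th inner loop has length $J_k$, and $J_k=\infty$ means that we pass to the limit.

**The Primal PPA.** Put $\tau=\lambda$. Starting from $y_{k,0}=y^k$, compute
$$X_{k,j}=\mathcal P_\tau[X^k+\lambda\mathcal A^*(y_{k,j})],\qquad y_{k,j+1}=y_{k,j}+\frac{b-\mathcal A(X_{k,j})}{\lambda p}.$$
Set $(X^{k+1},y^{k+1})=(X_{k,J_k},y_{k,J_k})$.

**The Dual PPA.** Put $\tau=1/(\lambda p)$, and fix momentum coefficients $\beta_j\in[0,1]$ in advance. Starting from $X_{k,0}=X_{k,-1}=X^k$, compute for $j\ge1$
$$\widetilde X_{k,j}=X_{k,j-1}+\beta_j(X_{k,j-1}-X_{k,j-2}),$$
$$X_{k,j}=\mathcal P_\tau\big[\widetilde X_{k,j}+\tau\mathcal A^*\big(y^k+\lambda(b-\mathcal A(\widetilde X_{k,j}))\big)\big].$$
Set $X^{k+1}=X_{k,J_k}$ and $y^{k+1}=y^k+\lambda(b-\mathcal A(X^{k+1}))$.

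In both cases the inner steplength is $1/(\lambda p)$, whereas the gradient has Lipschitz constant $\lambda$. The usual descent arguments therefore do not apply when $p$ is small. Define
$$K=\frac{\max\{\tau,\sigma_1\}}{\min\{\tau,\sigma_r\}},\quad q=\frac{\tau}{\tau+\sigma_r},\quad\theta=1-q,\quad\rho=q+\frac{\theta}{\log n},\quad k_0=\Big\lceil\frac{\tau}{\sigma_r}\Big\rceil .$$
We call the loop lengths *admissible* if $J_k\ge5/\theta$ in the primal form, or $J_k\ge1$ in the dual form. Our sampling assumption is
$$np\ge C\mu^3r^3K^{32}(\log n)^{14},\tag{2}$$
where $C$ is a sufficiently large absolute constant.

We make three contributions, each valid under (2) with probability at least $1-n^{-10}$. First, both algorithms converge globally at a dimension-free linear rate, simultaneously for all admissible loop lengths. The relative error of $X^k$ is at most $2^{-k}$ in the primal form (Theorem 4.1) and $2\rho^{(k-k_0)_+}$ in the dual form (Theorem 4.2). Second, all iterates have rank at most $r$, although neither algorithm is given $r$, and short inner loops make the total number of SVDs independent of $n$ (Corollary 5.1). Third, the singular value thresholding (SVT) algorithm converges linearly with steplength $1/p$. Steplengths of this order were proposed on heuristic grounds in [5], and the lack of a guarantee for them was pointed out in [16, Section 5.1].

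The proof uses the leave-one-out technique, which we take from [1, 9, 18]. To apply it to the PPAs, we combine it with a stability estimate for the multiplier recursion and a truncation argument that handles arbitrary stopping rules.

Section 2 gives the deterministic tools, and Section 3 the probabilistic estimates. Section 4 proves the convergence theorems. Section 5 concerns implementation, and Section 6 discusses the scope of the results.

## 2 Singular value thresholding near a low rank matrix

Fix one of the two forms. Scaling $M$ and $\tau$ together scales all the matrices $X_{k,j}$, so in the proofs we assume $\min\{\tau,\sigma_r\}=1$. Set
$$\nu=\sqrt{\mu r},\qquad\ell=\lceil20K\log n\rceil,\qquad T=(\ell+1)^2,\qquad N=2000K^2\nu,$$
$$\eta=\frac1{400KT},\qquad\delta=\eta^2,\qquad\xi=\frac{\delta}{100KTN^3}.$$
Since $T\xi^{-2}$ is a constant multiple of $K^{18}T^7\mu^3r^3$, we can choose $C$ so that (2) implies
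$$\log n\ge2,\qquad\xi^2np\ge10T.\tag{3}$$
In particular, $1/p\le n$ and $\sqrt n\ge1/\xi\ge N^3/\delta$. We shall also use
$$q,\theta\ge\frac1{2K},\qquad k_0\le\frac1\theta,\qquad q+4\eta\le\rho\le1-\frac\theta2.\tag{4}$$

In the proofs, we identify an $n_1\times n_2$ matrix $X$ with its symmetric dilation $\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. This doubles ranks and preserves ratios of Frobenius norms. The mapping $\mathcal P_\tau$ becomes the matrix function associated with $\phi(x)=\mathrm{sign}(x)(|x|-\tau)_+$. The projector onto the range of $M$ is $\Pi_*=\mathrm{diag}(UU^T,VV^T)$. We have $\|\Pi_*\|_{2,\infty}\le\nu/\sqrt n$, $\sqrt{2r}\le\nu$ and $1\le\|M\|\le K\nu$. All projectors below are orthogonal.

Let $H$ be the dilation of the matrix with entries $p^{-1}\mathbf 1_{\{(i,j)\in\Omega\}}-1$. Then $p^{-1}\mathcal A^*\mathcal A(X)=X+H\circ X$, where $\circ$ is the entrywise product. A *step* is one evaluation $X=\phi(Y)$, and its error is $E=M-X$. Indices and tildes on $X$ carry over to $E$. The arguments of the steps are
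$$\text{primal:}\quad Y_{k,j}=X^k+S+H\circ S,\tag{5}$$
$$\text{dual:}\quad Y_{k,j}=M+S+H\circ(S+\widetilde E_{k,j}).\tag{6}$$
In (5), $S$ is the sum of the errors of all earlier *gradient steps*, meaning steps that do not end a loop. In (6), $S=E^1+\dots+E^k$. In both forms, the current multiplier is $\mathcal A(S)/(p\tau)$.

Number the steps $t=1,2,\dots$, reserving $t=0$ for $X_0=0$ and $E_0=M$. In the primal form, this is the trivial step $(0,0)$. A *perturbed run* consists of at most $T$ further steps, with finite admissible loop lengths, in which a dilation $G_t$ with $\|G_t\|\le1/n$ is added to the $t$-th argument. Thus
$$Y_t=M+\sum_{s<t}a_{ts}E_s+H\circ B_t+G_t,\qquad B_t=\sum_{s<t}b_{ts}E_s.\tag{7}$$
The coefficients depend only on which steps end a loop, and they satisfy $|a_{ts}|\le1$ and $|b_{ts}|\le3$.

The *reference run*, marked by a bar, has $H=0$ and $G_t=0$. Its arguments are $\bar Y=U\,\mathrm{diag}(\bar\sigma_i)V^T$. Since $x+\sigma_i-\phi(x)=\sigma_i+\min\{x,\tau\}$ for $x\ge0$, induction gives
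$$\bar\sigma_i=\begin{cases}\sigma_i+\min\{k\sigma_i,\tau\}&\text{at the dual step }(k,j),\\ \sigma_i+\min\{(j-1)\sigma_i,\tau\}&\text{at the primal step }(0,j),\ j\ge1,\\ 2\sigma_i+\tau&\text{at the primal step }(1,0),\\ \sigma_i+\tau&\text{at all later primal steps.}\end{cases}\tag{8}$$
We call a step *mature* if $\bar\sigma_i\ge\sigma_i+\tau$ for all $i$. All steps are mature except the dual steps with $k<k_0$ and the primal steps $(0,j)$ with $j\le k_0$.

For a symmetric $Y$, its *projector* $\Pi$ is the spectral projector for the eigenvalues of modulus at least $1/2$. The next lemma rests on the classical divided difference formula (cf. [3]).

**Lemma 2.1.** *Let $Y,Y'$ be symmetric, each within $\eta$ in operator norm of some reference argument (8). Let $\Pi,\Pi'$ be their projectors, and define $\mathcal Q(Z)=Z-(I-\Pi)Z(I-\Pi')$ on $\Re^{n\times n}$.*

*(a) We have $\operatorname{rank}\Pi=2r$, $\|\Pi-\Pi_*\|_2\le2\eta$ and $\|\phi(Y)\|_2\le3K$. Also, $\|\Pi v\|\le2\|\Pi Yv\|$ for every vector $v$.*

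*(b) We have $\phi(Y)=\Pi\phi(Y)\Pi=DY$ for a matrix $0\preceq D\preceq\Pi$. If the reference step is mature, then $D\succeq(\theta-\eta)\Pi$.*

*(c) We have $\|\Pi-\Pi'\|\le2\|\mathcal Q(Y-Y')\|$. Moreover, $\phi(Y)-\phi(Y')=\mathcal D(Y-Y')$ for a self-adjoint operator $0\preceq\mathcal D\preceq\mathcal Q$. If both reference steps are mature, then $\mathcal D\succeq(\theta-\eta)\mathcal Q$.*

**Proof.** By Weyl's inequality, $Y$ has $2r$ *large* eigenvalues, with modulus in $[1-\eta,\,2\sigma_1+\tau+\eta]$. The others are *small*, with modulus at most $\eta<\tau$. For a mature step, the large eigenvalues have modulus at least $\tau+\sigma_r-\eta$. Furthermore,
$$\|\Pi_*(I-\Pi)\|_2\le\|\bar Y(I-\Pi)\|_2\le2\eta,$$
and the left side equals $\|\Pi-\Pi_*\|_2$ because the ranks agree. This gives (a). For (b), apply the function $(1-\tau/|x|)_+$, with value zero at the origin, to $Y$.

Let $(x_i,u_i)$ and $(x'_j,u'_j)$ be orthonormal eigenpairs of $Y$ and $Y'$. For any function $f$,
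$$u_i^T\big(f(Y)-f(Y')\big)u'_j=\frac{f(x_i)-f(x'_j)}{x_i-x'_j}\,u_i^T(Y-Y')u'_j,$$
where the quotient may be assigned any value if $x_i=x'_j$. The range of $\mathcal Q$ is spanned by the matrices $u_iu_j'^T$ for which at least one eigenvalue is large.

For the indicator of $\{|x|\ge1/2\}$, the quotients have modulus at most $2$ and vanish on pairs of small eigenvalues. For $\phi$, they lie in $[0,1]$ and also vanish on such pairs, and we take them as the eigenvalues of $\mathcal D$. In the mature case, they equal $1$ for large eigenvalues of the same sign. In the other cases involving a large eigenvalue, they are at least $(\sigma_r-\eta)/(\tau+\sigma_r)\ge\theta-\eta$. □

Note that $\theta-\eta\ge\theta/2$. By part (a), any two operators $\mathcal Q$ of this kind differ by at most $8\eta$ in operator norm. For symmetric $Z$,
$$\|\mathcal Q(Z)\|\le\|Z\Pi\|+\|Z\Pi'\|.\tag{9}$$

The following stability estimate will be applied to whole matrices and to single columns.

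**Lemma 2.2.** *Let $t\le T$. On a Euclidean space, let $\mathcal Q_1,\dots,\mathcal Q_t$ be projectors that differ pairwise by at most $8\eta$ in operator norm. For $1\le s<t$, let $0\preceq\mathcal D_s\preceq\mathcal Q_s$, with $\mathcal D_s\succeq\frac\theta2\mathcal Q_s$ if step $s$ is mature. Suppose that*
$$w_s=\sum_{1\le i<s}a_{si}x_i\quad(s\le t),\qquad x_s=-\mathcal D_sw_s+f_s,\quad\|f_s\|\le F\quad(s<t).$$
*Then $\|\mathcal Q_sw_s\|\le101KF$ for all $s\le t$.*

**Proof.** Put $u_s=\|\mathcal Q_sw_s\|$, $u=\max_su_s$ and $g=2F+8\eta\max_s\|w_s\|$. Then $\|x_s\|\le u_s+F$. Whenever $w_{s'}=w_s+x_s$, we have
$$u_{s'}\le c_su_s+g,\tag{10}$$
where $c_s=1-\theta/2$ for mature $s$ and $c_s=1$ otherwise.

In the dual form, (10) holds when $s$ ends a loop and $s'$ belongs to the next loop. Since $w_s=0$ in loop $0$, we obtain $u\le(k_0+2/\theta)g\le6Kg$.

In the primal form, (10) holds for each gradient step $s\ge1$, with $s'=s+1$. Hence $u_s\le6Kg$ in loop $0$. Let $v_k$ be the value of $u_s$ at the step producing $X^k$, with $v_0=0$. If steps $c$ and $s$ produce $X^{k-1}$ and $X^k$, then $w_{s+1}=w_s+x_c-x_s$, where $x_0=0$. So $u_{s+1}\le2v_k+v_{k-1}+g$. By (10), the value at step $(k,j)$, $k\ge1$, is at most
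$$(1-\theta/2)^j(2v_k+v_{k-1})+4Kg.$$
Admissibility gives $(1-\theta/2)^{J_k}\le1/8$. It follows by induction that $v_k\le7Kg$, and hence $u\le25Kg$.

Finally, $\|w_s\|\le T(u+F)$. In both forms, therefore,
$$u\le50KF+200KT\eta(u+F)=50KF+\tfrac12(u+F),$$
which proves the assertion. □

## 3 Leave-one-out estimates

Let $e_l$ be the $l$-th coordinate vector, and put $H_l=\mathrm{diag}(He_l)$. Let $H^{(l)}$ be $H$ with its $l$-th row and column set to zero. A superscript $(l)$ refers to the run with the same loop lengths, with $H^{(l)}$ in place of $H$, and with $G_t=0$.

Let $\mathcal G_l$ consist of $\Pi_*$ and all projectors $\Pi_t^{(l)}$, for $t\le T$ and all admissible loop lengths. This family has at most $1+T2^T\le4^T$ members and is independent of $H_l$.

**Lemma 3.1.** *Under (2), with probability at least $1-n^{-10}$,*
$$\|H\|_2\le\xi n,\qquad\|QH_lQ'\|_2\le\xi n\|Q\|_{2,\infty}\|Q'\|_{2,\infty}\quad\text{for all }l\text{ and }Q,Q'\in\mathcal G_l.\tag{11}$$

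**Proof.** We use the matrix Bernstein inequality [19, Theorem 1.6]. If $Z_i$ are independent centered $n\times n$ matrices with $\|Z_i\|_2\le R$, and both $\|\sum\mathbb EZ_iZ_i^T\|_2$ and $\|\sum\mathbb EZ_i^TZ_i\|_2$ are at most $v$, then
$$\Pr\Big(\Big\|\sum Z_i\Big\|_2>x\Big)\le2n\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).$$
For $H$, take $R=1/p$ and $v=n/p$. For $QH_lQ'=\sum_jH_{lj}Qe_je_j^TQ'$, condition on $H^{(l)}$. Then take $R=z/p$ and $v=nz^2/p$, where $z=\|Q\|_{2,\infty}\|Q'\|_{2,\infty}$.

Each inequality in (11) thus fails with probability at most $2n\exp(-3\xi^2np/8)$. By (3), the total is at most $2n(1+n16^T)e^{-15T/4}\le n^{-10}$. □

From now on we assume (11), and the rest of the argument is deterministic. Call a projector $P$ *$N'$-regular* if $\|P\|_{2,\infty}\le N'/\sqrt n$ and, for every $l$, some $Q\in\mathcal G_l$ satisfies $\|P-Q\|\le N'/\sqrt n$. In particular, $\Pi_*$ is $N$-regular. The use of $\|H\|_2$ in the next proof follows the spectral gap argument of [4].

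**Lemma 3.2.** *Let $P_1,P_2$ be $N$-regular and let $P$ be $N'$-regular. Let $Z_i=P_iZ_iP_i$ for $i=1,2$, and put $\Delta=Z_1-Z_2$. Then, for every $l$,*
$$\|H\circ Z_1\|_2,\ \|H^{(l)}\circ Z_1\|_2\le\xi N^2\|Z_1\|_2,\tag{12}$$
$$\|e_l^T(H\circ Z_1)P\|\le7\xi N^2N'\|Z_1\|_2/\sqrt n,\tag{13}$$
$$\|(H\circ\Delta)P\|\le8\xi NN'\|\Delta\|.\tag{14}$$

**Proof.** For arbitrary vectors $u_i,v_j$ in a Euclidean space,
$$\Big|\sum_{i,j}H_{ij}\langle u_i,v_j\rangle\Big|\le\xi n\Big(\sum_i\|u_i\|^2\Big)^{1/2}\Big(\sum_j\|v_j\|^2\Big)^{1/2}.\tag{15}$$
The same holds for $H^{(l)}$, since $\|H^{(l)}\|_2\le\|H\|_2$. Taking $u_i=x_iP_1e_i$ and $v_j=x'_jZ_1P_1e_j$, for unit vectors $x,x'$, proves (12).

Choose $Q_1,Q\in\mathcal G_l$ for $P_1,P$ as in the definition of regularity. Their row norms are at most $2N/\sqrt n$ and $2N'/\sqrt n$. Write
$$P_1H_lP=Q_1H_lQ+(P_1-Q_1)H_lP+Q_1H_l(P-Q).$$
Using (11) and $\|H_lZ\|\le\xi n\|Z\|_{2,\infty}$, we obtain
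$$\|P_1H_lP\|_2\le(4+1+2)\xi NN'.\tag{16}$$
Since $e_l^T(H\circ Z_1)P=e_l^TP_1Z_1(P_1H_lP)$, this proves (13).

For (14), write $\Delta=\Delta P_2+P_1Z$ with $Z=\Delta(I-P_2)$. Row $l$ of $(H\circ(\Delta P_2))P$ is $e_l^T\Delta P_2H_lP$. By (16) for $P_2$, the first term contributes at most $7\xi NN'\|\Delta\|$. For any matrix $W$, apply (15) with $u_i=P_1e_i\otimes W^Te_i$ and $v_j=Ze_j\otimes Pe_j$. This gives
$$|\langle(H\circ(P_1Z))P,W\rangle|\le\xi NN'\|Z\|\|W\|,$$
so the second term contributes at most $\xi NN'\|\Delta\|$. □

Call a step *good* if $\|Y-\bar Y\|_2\le\eta$, $\|E-\bar E\|\le\eta$, and its projector is $N$-regular.

**Proposition 3.1.** *If (11) holds, every step $t\ge1$ of every perturbed run is good.*

**Proof.** We prove the following statements by induction on $t$, for all $l$:

- (i) $\|Y_t-\bar Y_t\|_2\le\eta$ and $\|E_t-\bar E_t\|\le102K\delta$, and the same bounds hold for $Y_t^{(l)}$ and $E_t^{(l)}$;
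- (ii) $\Pi_t$ and $\Pi_t^{(l)}$ are $N$-regular;
- (iii) $\|E_t-E_t^{(l)}\|\le1/\sqrt n$.

They suffice because $102K\delta\le\eta$. Assume that they hold at all steps before $t$.

*Step 1: the sampling terms.* Let $s\le t$, and let $P$ be $N'$-regular for some $N'$. Apply (12) and (13) to $M$ and to each earlier iterate. The sum $B_s$ has at most $T$ terms, with coefficients of modulus at most $3$, and $\|M\|_2+\|X_i\|_2\le4K$. Hence, for $B\in\{B_s,B_s^{(l)}\}$,
$$\|H\circ B\|_2,\ \|H^{(l)}\circ B\|_2\le\frac{0.12\,\delta}{N},\qquad\|e_l^T(H\circ B)P\|\le\frac{0.84\,\delta N'}{N\sqrt n}.\tag{17}$$
With $Z=H\circ B_s^{(l)}$, which has zero diagonal,
$$R_s:=H\circ B_s-H^{(l)}\circ B_s^{(l)}=H\circ(B_s-B_s^{(l)})+e_le_l^TZ+Ze_le_l^T.$$
By (14) and (iii), the first term multiplied by $P$ has norm at most $24T\xi NN'/\sqrt n\le0.01\,\delta N'/(N\sqrt n)$. Bounding the other two terms by (17), we get
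$$\|R_sP\|\le\frac{\delta N'}{N\sqrt n}.\tag{18}$$
Recall also that $\|G_s\|\le1/n\le\delta/\sqrt n$.

*Step 2: comparison with the reference run.* By (7), (17) and the induction hypothesis,
$$\|Y_t-\bar Y_t\|_2\le102KT\delta+\delta\le\eta.$$
Apply Lemma 2.1(c) to $(Y_s,\bar Y_s)$ for $s\le t$. The matrices $x_s=E_s-\bar E_s$ satisfy the recursion of Lemma 2.2, with $f_s=-\mathcal D_s(H\circ B_s+G_s)$. By (9) and (17),
$$\|f_s\|\le2\sqrt{2r}\,\|H\circ B_s\|_2+1/n\le\delta.$$
Hence $\|x_t\|\le\|\mathcal Q_tw_t\|+\delta\le102K\delta$. The same argument applies to the run with $H^{(l)}$, which proves (i).

Now put
$$z=\sqrt n\,\|\Pi_t\|_{2,\infty},\qquad d=\sqrt n\max_l\|\Pi_t-\Pi_t^{(l)}\|,\qquad N'=z+2d.$$
Then $\Pi_t$ and all the $\Pi_t^{(l)}$ are $N'$-regular. We shall show that $N'\le N$.

*Step 3: a single column.* Put $x_s=E_se_l$. By (7) and Lemma 2.1(b), these vectors satisfy the recursion of Lemma 2.2 with $\mathcal Q_s=\Pi_s$, $\mathcal D_s=D_s$ and
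$$f_s=Me_l-D_s\big[(1+a_{s0})M+H\circ B_s+G_s\big]e_l.$$
For $s<t$, (ii) and (17) give $\|f_s\|\le(3K\nu+2\delta)/\sqrt n\le4K\nu/\sqrt n$. Thus $\|\Pi_tw_t\|\le404K^2\nu/\sqrt n$. Since $\|\Pi_te_l\|\le2\|\Pi_tY_te_l\|$, it follows from (7) and (17) that
$$z\le2\big(2K\nu+404K^2\nu+\delta+\delta N'/N\big)\le814K^2\nu+2\delta N'/N.\tag{19}$$

*Step 4: comparison with the leave-one-out run.* Apply Lemma 2.1(c) to $(Y_s,Y_s^{(l)})$. The matrices $x_s=E_s-E_s^{(l)}$ satisfy the recursion of Lemma 2.2, with $f_s=-\mathcal D_s(R_s+G_s)$. For $s<t$, (9), (18) and (ii) give $\|f_s\|\le3\delta/\sqrt n$. Thus $\|\mathcal Q_tw_t\|\le303K\delta/\sqrt n$. Since $Y_t-Y_t^{(l)}=w_t+R_t+G_t$, Lemma 2.1(c) yields
$$d\le2\big(303K\delta+\delta+2\delta N'/N\big)\le1+4\delta N'/N.\tag{20}$$

By (19) and (20), $N'\le816K^2\nu+N'/2$. Hence $N'\le N$, which is (ii). The bound $\|f_t\|\le3\delta/\sqrt n$ now holds as well, and so $\|x_t\|\le306K\delta/\sqrt n\le1/\sqrt n$. This is (iii). □

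Good steps satisfy the following contraction estimates.

**Proposition 3.2.** *Let $(Y,X,E)$ and $(Y',X',E')$ belong to good steps. Let $B=\sum_ic_i\Delta_i$, where each $\Delta_i$ is a difference of two matrices chosen from $0$, $M$ and the iterates of good steps. Put $\gamma=\sum_i|c_i|\|\Delta_i\|$.*

*(a) If $Y'-Y=H\circ B$, then $\|X'-X\|\le\delta\gamma$.*

*(b) If $Y'-Y=E+H\circ B$ and both steps are mature, then $\|E'\|\le(q+3\eta)\|E\|+\delta\gamma$.*

**Proof.** Take $\mathcal D$ and $\mathcal Q$ from Lemma 2.1. By (9) and (14), $\|\mathcal D(H\circ B)\|\le16\xi N^2\gamma\le\delta\gamma$. This proves (a).

In (b), $E'=(E-\mathcal DE)-\mathcal D(H\circ B)$, and
$$\|E-\mathcal DE\|\le(q+\eta)\|E\|+\|(I-\Pi)E(I-\Pi')\|.$$
We have $(I-\Pi)E=(I-\Pi)M=(I-\Pi)E\Pi_*$ and $\|\Pi_*(I-\Pi')\|_2\le2\eta$. So the last term is at most $2\eta\|E\|$. □

## 4 The proximal point algorithm in two forms

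Proposition 3.1 covers only $T$ steps. We extend it by showing that every step of an actual run is the last step of some perturbed run. Both proofs below proceed by induction over the steps in their order of execution. The estimates for earlier steps show that the current step is good, and Proposition 3.2 then gives the estimates for the current step. When $J_k=\infty$, these estimates show that the inner limit exists. It inherits them and is treated as the last step of its loop.

### 4.1 The primal form

**Theorem 4.1. (Global Linear Convergence)** *Assume (2) with $\tau=\lambda$. With probability at least $1-n^{-10}$, the following holds for the primal PPA, simultaneously for all loop lengths $5/\theta\le J_k\le\infty$. Every $X_{k,j}$ has rank at most $r$, and*
$$\|X_{0,j}-M\|\le2\rho^{(j-k_0)_+}\|M\|,\tag{21}$$
$$\|X_{k,j}-M\|\le\rho^j\big(2\|X^k-M\|+\|X^{k-1}-M\|\big)\qquad(k\ge1),\tag{22}$$
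$$\|X^k-M\|\le2^{-k}\|M\|\qquad(k\ge0).\tag{23}$$
*Moreover, $M$ solves (1), and $y^k$ converges to a solution of the dual problem.*

**Proof.** Assume (11). We first show that (21)–(23) hold as long as the steps are good. A gradient step with error $E$ changes the argument by $E+H\circ E$. If it is mature, Proposition 3.2(b) and (4) show that the next error has norm at most $\rho\|E\|$.

By (8) and goodness, $\|E_{0,j}\|\le\|M\|+\eta$ for $j\le k_0$, and $\|E_{0,k_0+1}\|\le\eta\le\rho$. This gives (21) and $\|E^1\|\le\eta\le\|M\|/2$. Passing from loop $k-1$ to loop $k$ changes the argument by $X^k-X^{k-1}$. Since $\mathcal P_\tau$ is nonexpansive, $\|E_{k,0}\|\le2\|E^k\|+\|E^{k-1}\|$, and (22) follows. As $\rho^{J_k}\le1/8$, induction gives (23). By (4), these estimates imply
$$\|E_{k,j}\|\le4\|M\|e^{-(k+j)/(4K)}.\tag{24}$$

Now suppose that all nontrivial steps before $(k,j)$ are good. We construct a perturbed run ending with this step.

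Suppose first that $k<\ell$. Regard the current step as the last one in its loop. In each loop of length greater than $\ell$, keep the steps numbered $0,\dots,\ell-1$ and the last step, and renumber the latter as $\ell$. The completed loops remain admissible because $\ell\ge5/\theta$. By (5), the retained steps satisfy (7) with perturbation $S'+H\circ S'$, where $S'$ is the sum of the errors of the gradient steps omitted so far.

If $k\ge\ell$, shorten the loops $0,\dots,\ell-1$ in the same way. Omit all subsequent steps except the current one, and renumber it as $(\ell,0)$. Its perturbation has the additional term $E^\ell-E^k$.

Each omitted step has at least one index not less than $\ell$, and $e^{-\ell/(4K)}\le n^{-5}$. By (23), (24) and $1/p\le n$, every perturbation has norm at most
$$n\cdot8(8K)^2\|M\|n^{-5}+2\|M\|n^{-5}\le514K^3\nu\,n^{-4}\le1/n.$$
By (8), renumbering does not change the reference arguments. Proposition 3.1 therefore shows that $(k,j)$ is good, which completes the induction.

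The rank bound follows from Lemma 2.1. By (24), the errors are summable, so $y^k$ converges to some $\bar y$. Passing to the limit in $X^{k+1}=\mathcal P_\tau[X^k+\tau\mathcal A^*(y^{k+1})]$ gives $\mathcal A^*(\bar y)\in\partial\|M\|_*$. Hence $M$ and $\bar y$ are optimal. □

**Remark 4.1.** The first inner loop, with $J_0=\infty$, is the SVT algorithm of [5] with threshold $\tau$ and steplength $1/p$. Thus (21) proves its global linear convergence to $M$ under (2).

### 4.2 The dual form

**Theorem 4.2. (Global Linear Convergence)** *Assume (2) with $\tau=1/(\lambda p)$. With probability at least $1-n^{-10}$, the following holds for the dual PPA, simultaneously for all loop lengths $1\le J_k\le\infty$. Every $X_{k,j}$ has rank at most $r$, and*
$$\|X^k-M\|\le2\rho^{(k-k_0)_+}\|M\|\qquad(k\ge0).\tag{25}$$
*Moreover, $M$ solves (1), and there is a dual solution $\bar y$ such that*
$$\|y^k-\bar y\|\le\frac{3\lambda\sqrt p}{1-\rho}\,\rho^{k+1-k_0}\|M\|\qquad(k\ge k_0).\tag{26}$$

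**Proof.** Assume (11), and let $m_k$ be the right side of (25). Put $\Delta_{k,j}=X_{k,j}-X_{k,j-1}$. We first show that, as long as the steps are good,
$$\|E_{k,j}\|\le m_{k+1},\qquad\|\Delta_{k,j}\|\le8\cdot2^{-j}\|M\|\qquad(j\ge1).\tag{27}$$

For $k<k_0$, goodness and (8) give $\|E_{k,j}\|\le\|M\|+\eta$. For $k=k_0$, they give $\|E_{k,j}\|\le\eta$. Both bounds are at most $m_{k+1}$.

For $k>k_0$, let $Y$ and $\widetilde E$ belong to the last step of loop $k-1$. That step is mature and has error $E^k$. By (6),
$$Y_{k,j}-Y=E^k+H\circ(E^k+\widetilde E_{k,j}-\widetilde E).$$
Each extrapolated error is a combination of earlier errors whose coefficients have absolute sum at most $3$. These errors are bounded by $m_k$ for $\widetilde E_{k,j}$, and by $m_{k-1}=m_k/\rho$ for $\widetilde E$. Proposition 3.2(b) and (4) give
$$\|E_{k,j}\|\le\big(q+3\eta+\delta(4+3/\rho)\big)m_k\le(q+4\eta)m_k\le m_{k+1}.$$

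Within any loop,
$$Y_{k,j+1}-Y_{k,j}=-H\circ\big((1+\beta_{j+1})\Delta_{k,j}-\beta_j\Delta_{k,j-1}\big).\tag{28}$$
Proposition 3.2(a) yields $\|\Delta_{k,j+1}\|\le\delta(2\|\Delta_{k,j}\|+\|\Delta_{k,j-1}\|)$. Since $\Delta_{k,0}=0$ and $\|\Delta_{k,1}\|\le4\|M\|$, the second bound in (27) follows.

Now suppose that all steps before $(k,j)$ are good. If $k<\ell$, regard the current step as the last one in its loop. In each loop $i$ of length $J>\ell$, keep the steps $1,\dots,\ell-1$ and $J$, and renumber the latter as $\ell$. Later loops depend on this loop only through its last iterate. The only perturbation needed in this loop is therefore $Y_{i,J}-Y_{i,\ell}$. By (27) and (28), its norm is at most $64n2^{-\ell}\|M\|\le1/n$.

If $k\ge\ell$, shorten the loops $0,\dots,\ell-1$ in the same way, and append the current step as $(\ell,1)$. With $S'=\sum_{\ell<i\le k}E^i$, its perturbation is
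$$S'+H\circ S'+H\circ(\widetilde E_{k,j}-E^\ell).$$
Since $m_i\le4\|M\|e^{-i/(4K)}$, this has norm at most
$$n\Big(\sum_{i>\ell}m_i+4m_\ell\Big)\le48K^2\nu\,n^{-4}\le1/n.$$
In both cases the reference arguments are unchanged, so $(k,j)$ is good by Proposition 3.1. This completes the induction and proves (25) and the rank bound.

Let $E$ be the error of a good step with projector $\Pi$. Then $E=E\Pi+\Pi_*E(I-\Pi)$, so (14) gives $\langle H\circ E,E\rangle\le\delta\|E\|^2$. For the undilated matrices, this says that $\|\mathcal A(E)\|^2\le p(1+\delta)\|E\|^2$. Summing $y^i-y^{i-1}=\lambda\mathcal A(E^i)$ proves convergence of the multipliers and (26).

Finally, $Y_{k,1}\to M+\tau\mathcal A^*(\bar y)$ and $X_{k,1}\to M$. Hence $\mathcal A^*(\bar y)\in\partial\|M\|_*$, and both $M$ and $\bar y$ are optimal. □

**Remark 4.2.** In the preceding proof, the $(r+1)$-st singular value of the undilated matrix $M+\tau\mathcal A^*(\bar y)$, if there is one, is at most $\eta<\tau$. Therefore $\bar y+y$ is also dual optimal for every small $y$ with $U^T\mathcal A^*(y)=0$ and $\mathcal A^*(y)V=0$. A nonzero such $y$ exists whenever $|\Omega|>r(n-r)$. In that case the hypothesis of [16, Theorem 3.4] is false, while Theorem 4.2 still applies.

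**Remark 4.3.** If $J_k=\infty$, then $X^{k+1}$ is a fixed point of the proximal gradient mapping, so it solves the sub-problem exactly. Thus (26) covers the exact dual PPA. With $a=1/(p\sigma_r)$, the leading term of $\rho$ is $q=a/(a+\lambda)$.

## 5 Implementation issues

Each step requires one SVD. The theorems therefore bound the total work of the outer and inner iterations.

**Corollary 5.1.** *Assume (2). Take $J_k=\lceil5/\theta\rceil$ in the primal PPA, or $J_k=1$ in the dual PPA. With probability at least $1-n^{-10}$, for every $\varepsilon\in(0,1)$ the algorithm reaches $\|X^k-M\|\le\varepsilon\|M\|$ after*
$$O\big((1+\tau/\sigma_r)\log(2/\varepsilon)\big)$$
*SVDs, where the implied constant is absolute.*

**Proof.** By (23), the primal form needs at most $(\lceil5/\theta\rceil+1)\lceil\log_2(1/\varepsilon)\rceil$ steps. By (25) and (4), the dual form needs at most $k_0+\lceil(2/\theta)\log(2/\varepsilon)\rceil$ steps. Finally, $1/\theta=1+\tau/\sigma_r$. □

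On the same event, each argument is the sum of a matrix supported on $\Omega$ and a matrix of rank at most $2r$. Multiplying it by a vector costs $O(|\Omega|+nr)$ operations. At most $r$ of its singular values exceed the threshold, so a partial SVD suffices and the rank truncation of [16, Section 4.2] is unnecessary.

The large steplength is needed for the primal bound. Suppose that one uses a constant steplength below $2/\lambda$, as in [16, (75)]. By (12), $\|\mathcal A^*(b)\|_2\le2p\sigma_1$. The iterate then remains zero for the first $\lfloor\tau/(4p\sigma_1)\rfloor$ gradient steps. For fixed $\mu,r,K$ and the smallest $p$ allowed by (2), this number has order $n/(\log n)^{14}$.

## 6 Conclusions and discussions

For noiseless matrix completion under (2), the primal and dual PPAs with inner steplength $1/(\lambda p)$ converge from zero at an explicit, dimension-free linear rate. No Lipschitz or complementarity hypothesis is imposed, the inner errors need not be summable, and the iterates keep rank at most $r$.

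The results are limited to this problem class, so they do not replace the theorems of [16] for a general linear mapping. We have not treated the primal-dual form, second order cone constraints, varying parameters or line searches. The exponents and the constant in (2) have not been optimized. The condition requires more logarithmic factors than the nonconvex analyses in [9, 18], and it does not cover the problem sizes tested in [16]. It would be of interest to reduce $(\log n)^{14}$ to $\log n$ and to extend the analysis to noisy data.
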